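# Exactly calibrated and asymptotically optimal prediction for Gaussian autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence transducers produce independent uniform p-values when the data agree with an on-line compression model. We obtain the same guarantee, with no asymptotic loss of efficiency, for the scalar Gaussian autoregression of known order with unknown intercept, coefficients and variance. We construct a randomised transducer whose p-values are exactly independent and uniform for all parameter values and all initial values. At every stable parameter value they approach the p-values of a forecaster who knows the parameter. If, in addition, the last coefficient is non-zero, the prediction regions approach that forecaster's shortest intervals. Compression cannot achieve this: no randomised confidence transducer, in any on-line compression model containing these autoregressions, is efficient at any stable parameter value. Our result is an existence theorem and gives no rate of convergence.

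## Contents

1. Introduction
2. The autoregressive model
3. Transducers and the main result
4. On-line compression is not enough
5. Null symbols
6. The transducer

A. Appendix: Proof of Theorem 1

B. Appendix: Similar tests and prediction for time series

## 1 Introduction

Vovk (2004) proved that randomised confidence transducers output independent uniform p-values in every on-line compression model (OCM). Their prediction regions therefore err independently and with exactly the nominal probability. He remarked that his treatment of Gaussian regression covers only the simplest time series, such as a deterministic signal plus independent noise, and that others would need new methods. He also doubted that an optimality result could hold for asymmetric Markov chains. Behind both remarks is the question whether exact validity can be combined with efficiency when each example helps to predict the next.

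We show that it can for Gaussian autoregressions, which are described in §2. The main result is stated in §3 and proved in Appendix A. Validity holds for all parameters, including unit-root and explosive ones, and efficiency holds at the stable ones. In §4 we show that no OCM yields such a result, because every sufficient statistic reveals the example being predicted. In §5 we replace conditioning by a family of unbiased estimators of zero and prove that this family is rich enough. In §6 we use it to build the transducer. Earlier work is discussed in Appendix B.

## 2 The autoregressive model

Fix $q\ge1$. The initial values $z_1,\dots,z_q$ are arbitrary, and
$$z_n=\alpha_0+\alpha_1z_{n-1}+\dots+\alpha_qz_{n-q}+\sigma\xi_n,\qquad n>q,$$
where $\sigma>0$ and the $\xi_n$ are independent standard Gaussian variables, with density $\varphi$ and distribution function $\Phi$. We use the parameter $\theta=(a,b)$, where
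$$a=(a_0,\dots,a_q):=(1,-\alpha_1,\dots,-\alpha_q)/\sigma,\qquad b:=\alpha_0/\sigma .$$
The *state* is $x_n:=(z_n,\dots,z_{n-q+1})$. With $v_n:=(z_n,\dots,z_{n-q})$ we have $\xi_n=a\cdot v_n-b$. A vector $v\in\mathbb R^{q+1}$ will always be split in two ways,
$$v=(z,x)=(y,w),\qquad z,w\in\mathbb R,$$
so that $x$ is the old state and $y$ is the new one.

Put $d:=q+2$, $\gamma_j(a):=\sum_ia_ia_{i+j}$ for $j=0,\dots,q$, and
$$s(v):=(zv,\,z)\in\mathbb R^d,\qquad \eta(\theta):=\Bigl(-\tfrac12\gamma_0,-\gamma_1,\dots,-\gamma_q,\;b\sum_i a_i\Bigr).$$
Shifting the indices of a monomial in $v$ changes it by a telescoping sum. Expanding the square therefore gives the transition density in the form
$$P_\theta(z\mid x)=a_0\varphi(a\cdot v-b)=\exp\bigl(\eta(\theta)\cdot s(v)+\beta_\theta(y)-\beta_\theta(x)+\kappa(\theta)\bigr).\tag{1}$$
Here $\kappa(\theta):=\log(a_0\varphi(b))$, and $\beta_\theta$ is a quadratic polynomial without constant term whose coefficients are quadratic forms in $\theta$.

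We call $\theta$ *stable* if all zeros of $\sum_ia_i\lambda^{q-i}$ satisfy $|\lambda|<1$. There is then a stationary solution, with mean $\mu=b/\sum_i a_i$. Let $\pi$ and $\bar\pi$ be its densities of $x_n$ and $v_n$. A scalar stationary Gaussian sequence is reversible, so, with $a^*:=(a_q,\dots,a_0)$,
$$\bar\pi(v)=\pi(x)\,a_0\varphi(a\cdot v-b)=\pi(y)\,a_0\varphi(a^*\cdot v-b).\tag{2}$$

## 3 Transducers and the main result

A *randomised transducer* outputs at trial $n$ a number $p_n\in[0,1]$ that is a measurable function of $z_1,\omega_1,\dots,z_n,\omega_n$. The random numbers $\omega_i$ are uniform on $[0,1]$ and independent of each other and of the data. Let $p_n(z)$ be the output that would result from $z_n=z$.

A forecaster who knows $\theta$, the *oracle*, would use
$$p_n^\theta(z):=\Phi\bigl(a\cdot(z,x_{n-1})-b\bigr).$$
For $0<r\le\infty$ we measure the distance to the oracle by
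$$\operatorname{dist}_n(r):=\sup_{z\in\mathbb R,\ |z|\le r}\bigl|p_n(z)-p_n^\theta(z)\bigr| .$$

**Theorem 1** *For each $q\ge1$ there is a randomised transducer with the following properties, whatever the initial values.*

*(a) For every $\theta$, the outputs $p_1,p_2,\dots$ are independent and uniform on $[0,1]$.*

*(b) For every stable $\theta$ and every $r<\infty$, $\operatorname{dist}_n(r)\to0$ in probability, and $\frac1n\sum_{i=q+1}^n\operatorname{dist}_i(r)\to0$ almost surely.*

*(c) If $\theta$ is stable and $\alpha_q\ne0$, then (b) also holds for $r=\infty$.*

For a significance level $\delta\in(0,1)$, define the prediction region
$$\Gamma_n^{(\delta)}:=\{z:\delta/2<p_n(z)<1-\delta/2\}.$$
Let $I_n^{(\delta)}$ be the same set with $p_n^\theta$ in place of $p_n$. It is the smallest region with conditional coverage $1-\delta$.

**Corollary 1** *For every $\theta$, the errors $z_n\notin\Gamma_n^{(\delta)}$ occur independently, each with probability $\delta$. If $\theta$ is stable, then $\mathbb P\{z_n\in\Gamma_n^{(\delta)}\triangle I_n^{(\delta)}\}\to0$. If also $\alpha_q\neq0$, then for $0<\delta'<\delta<\delta''<1$,*
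$$\mathbb P\bigl\{I_n^{(\delta'')}\subseteq\Gamma_n^{(\delta)}\subseteq I_n^{(\delta')}\bigr\}\to1 .$$

**Proof** The first and last claims are immediate from (a) and (c). For the second, the sequence $(z_n)$ is tight, so (b) gives $p_n-\Phi(\xi_n)\to0$ in probability, and $\Phi(\xi_n)$ is uniform. ∎

The trivial transducer $p_n=\omega_n$ satisfies (a), and the plug-in transducer satisfies (b) and (c). The theorem says that one transducer can do both. We do not claim that its regions are always intervals: at a vanishing fraction of trials it outputs pure noise. We make no claim of efficiency at unstable parameters.

## 4 On-line compression is not enough

An OCM specifies statistics $t_n=t_n(z_1,\dots,z_n)$ and the conditional distribution of the data given $t_n$. We need one fact about it (Vovk, 2004, Lemma 6): under any distribution that agrees with the OCM, the $n$th output of a randomised confidence transducer is uniform conditionally on $t_n$. The prediction region of such a transducer is $\{z:p_n(z)>\delta\}$.

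**Proposition 1** *Fix the initial values, and suppose that all autoregressions of §2 agree with an OCM. Let $\Gamma_n$ be the region output at level $\delta\in(0,1)$ by a randomised confidence transducer in that OCM. For every stable $\theta$,*
$$\liminf_{n\to\infty}\ \mathbb P\{z_n\in\Gamma_n\setminus I_n^{(\delta)}\}>0 .$$

**Proof** Since $t_n$ is sufficient, all likelihood ratios are almost surely functions of $t_n$. Apart from a term free of the data, the log-likelihood is a quadratic form in $\theta$, so its coefficients are functions of $t_n$ too. The coefficients of $a_0b$ and $a_1b$ are $\sum_{i=q+1}^nz_i$ and $\sum_{i=q+1}^nz_{i-1}$, whose difference is $z_n-z_q$. Hence $p_n$ is independent of $z_n$.

Let $E_n:=\{z_n-\mathbb Ez_n>c\}$. The variable $z_n-\mathbb Ez_n$ is $\sigma\xi_n$ plus an independent centred Gaussian variable whose variance converges. For a large constant $c$ and all large $n$ we thus have
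$$\mathbb P\{z_n\in I_n^{(\delta)}\mid E_n\}\le(1-\delta)/2 .$$
On the other hand, $\mathbb P\{z_n\in\Gamma_n\mid E_n\}=1-\delta$, and $\mathbb P(E_n)$ is bounded away from zero. ∎

**Remark** For finite Markov chains with a fixed initial state, the transition counts are a complete statistic (Denny and Wright, 1978; see also Palma, 2017). They determine $z_n$, so *every* exactly valid transducer for these chains has $p_n$ independent of $z_n$. Autoregressions behave differently because their sufficient statistic is incomplete.

## 5 Null symbols

A *null symbol* is a polynomial $g(\eta,v)$ in $\eta\in\mathbb R^d$ whose coefficients are continuous, compactly supported, real functions of $v$, and which satisfies
$$\int g(\eta(\theta),v)\,e^{\beta_\theta(y)}\,dv=0\qquad\text{for all }\theta .\tag{3}$$
In §6 we replace $\eta$ by differentiation with respect to the sum of the $s(v_n)$. This turns (3) into an unbiased estimator of zero.

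Fix a stable $\theta^\circ=(a^\circ,b^\circ)$ with mean $\mu^\circ$ and stationary densities $\pi,\bar\pi$. The *trace* of $g$ at $\theta^\circ$ is
$$g^\circ(v):=g(\eta(\theta^\circ),v)\,e^{\beta_{\theta^\circ}(y)} .$$
By (3), $\int g^\circ=0$. The next result says that this is the only constraint on traces that survives approximation in the norm
$$\|\Delta\|:=\sup_v\ (1+|y|)\,\frac{|\Delta(v)|}{\bar\pi(v)} .$$

**Proposition 2** *Every continuous compactly supported function $\Delta$ with $\int\Delta=0$ is a limit of traces of null symbols in this norm.*

There are other exact constraints, because several parameters share the same $\eta$. For $q=1$, the stable process with coefficient $\alpha_1\neq0$ shares it with an explosive process with coefficient $1/\alpha_1$. This forces $\int g^\circ(v)/\pi(y)\,dv=0$. That functional is unbounded in our norm, so it can be cancelled by a small correction far from the origin. The proof shows that all the other constraints are equally harmless.

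In this section we write $b=\mu\sum_i a_i$ and allow $(a,\mu)$ to be complex. Put
$$\tilde\beta_{a,\mu}:=\beta_\theta-\beta_{\theta^\circ},\qquad \mathcal Z:=\{a'\in\mathbb C^{q+1}:\gamma(a')=\gamma(a^\circ)\},\qquad Q_{a'}:=\tilde\beta_{a',\mu^\circ}.$$
The function $\tilde\beta$ is a polynomial in $(a,\mu,y)$ and is even in $a$. In particular $Q_{\pm a^\circ}=0$. Let $\mathcal Z':=\mathcal Z\setminus\{\pm a^\circ\}$.

**Lemma 1** *(i) $\mathbb C[a]$ is a finitely generated module over $\mathbb C[\gamma]$, and $\mathcal Z$ is finite.*

*(ii) The map $a\mapsto\gamma(a)$ has an invertible derivative at $a^\circ$.*

*(iii) For each $a'\in\mathcal Z'$ there is a non-zero $e(a')\in\mathbb C^q$ with $e(a')\cdot\nabla(\pi e^{Q_{a'}})=0$.*

**Proof** Identify $a$ with the binary form $\sum_ia_i\lambda^{q-i}\nu^i$. The $\gamma_j(a)$ are then the coefficients of the product $aa^*$. By stability, $a^\circ$ and $a^{\circ*}$ are coprime.

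(i) The $\gamma_j$ are homogeneous, and their only common zero is $a=0$. By the Nullstellensatz, all monomials of high degree lie in the ideal they generate. Induction on the degree shows that finitely many monomials generate the module. Each $a'\in\mathcal Z$ divides $a^\circ a^{\circ*}$, and its normalisation is fixed up to sign, so $\mathcal Z$ is finite.

(ii) If $\dot a\,a^{\circ*}+a^\circ\dot a^*=0$, then $a^\circ$ divides $\dot a$. So $\dot a=ca^\circ$, and the equation gives $c=0$.

(iii) The parameter $(a',\mu^\circ)$ has the same $\eta$ and $b^2$ as $\theta^\circ$. Put $J:=\log\pi+Q_{a'}$, and let $\tilde v$ be $v$ with $\mu^\circ$ subtracted from each coordinate. By (1) and (2),
$$J(y)-J(x)=\tfrac12(a^{\circ*}\cdot\tilde v)^2-\tfrac12(a'\cdot\tilde v)^2 .\tag{4}$$
If $a'$ were coprime to $a^{\circ*}$, it would divide $a^\circ$ and so equal $\pm a^\circ$. Hence $a'$ and $a^{\circ*}$ have a common zero $(\lambda,\nu)\ne(0,0)$. By stability, $\lambda\ne\nu$.

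Let $e:=(\lambda^{q-1-i}\nu^i)_{0\le i<q}$. Differentiate (4) in the direction $(\lambda^{q-i}\nu^i)_{0\le i\le q}$. The right-hand side has derivative zero, so the affine function $\ell:=e\cdot\nabla J$ satisfies $\lambda\ell(y)=\nu\ell(x)$ for all $v$. Write $\ell(y)=c+\sum_i l_iy_i$. Comparing coefficients gives $(\lambda-\nu)c=0$ and the polynomial identity $(\lambda-\nu X)\sum_il_iX^i=0$. Thus $\ell=0$. ∎

**Lemma 2** *Let $e_1,\dots,e_k\in\mathbb C^q$ be non-zero. If $\int|f(y)|(1+|y|)^{-1}dy<\infty$ and $\prod_i(e_i\cdot\nabla)f=0$, then $f=0$.*

**Proof** After mollification, all derivatives of $f$ satisfy the same integrability condition. It therefore suffices to treat a smooth $f$ and one vector $e$.

If $e$ is a multiple of a real vector, $f$ is constant on parallel lines. The weight has infinite integral over each line, so $f=0$.

Otherwise $(r_1,r_2)\mapsto f(y+r_1\operatorname{Re}e+r_2\operatorname{Im}e)$ is holomorphic in $r_1+ir_2$. On almost every such plane $f$ is integrable against the weight. The mean value property on discs of radius $r\to\infty$ then gives $|f(y)|=O(r^{-2}\cdot r)$, so $f(y)=0$. ∎

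**Proof of Proposition 2** Consider the Banach space of continuous $\Delta$ for which $(1+|y|)\Delta/\bar\pi$ vanishes at infinity. By the Hahn–Banach and Riesz theorems, it suffices to prove the following. If a Radon measure $\psi$ annihilates all traces and $\int\bar\pi(1+|y|)^{-1}d|\psi|<\infty$, then $\psi$ is a multiple of Lebesgue measure.

The $w$-derivative of any test function is a trace. Hence $\psi=\psi_0(dy)\,dw$, where
$$\int\pi(y)(1+|y|)^{-1}\,|\psi_0|(dy)<\infty.\tag{5}$$

*Step 1: differential equations for $\psi_0$.* Let $\mathcal A:=\mathbb C[\gamma,\mu]\subseteq\mathcal B:=\mathbb C[a,\mu]$, and let $\mathfrak m$ be the ideal of elements of $\mathcal A$ that vanish at $\theta^\circ$. Let $\mathcal W$ be the algebra of differential operators in $y$ with complex polynomial coefficients. Suppose $D=\sum_lc_lD_l$ with $c_l\in\mathcal A$ and $D_l\in\mathcal W$. Put
$$[D]:=e^{-\tilde\beta}De^{\tilde\beta}\in\mathcal B[y],\qquad D^\circ:=\sum_lc_l(\theta^\circ)D_l .$$

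The polynomials $[D]$ form an $\mathcal A[y]$-submodule $\mathcal M$ of $\mathcal B[y]$. By Lemma 1(i), $\mathcal B[y]$ is finitely generated over the Noetherian ring $\mathcal A[y]$. The Artin–Rees lemma (Atiyah and Macdonald, 1969, Corollary 10.10) therefore gives a $k$ with
$$\mathcal M\cap\mathfrak m^k\mathcal B[y]\subseteq\mathfrak m\mathcal M .$$
The zero set of $\mathfrak m\mathcal B$ is the finite set $\mathcal Z\times\{\mu^\circ\}$. So there is a $K$ such that every polynomial vanishing to order $K$ at each of these points lies in $\mathfrak m^k\mathcal B$. We claim:

(∗) If, for each $y$, $De^{\tilde\beta}$ vanishes to order $K$ in $(a,\mu)$ at every point of $\mathcal Z\times\{\mu^\circ\}$, then $D^\circ\psi_0=0$.

Indeed, such a $D$ has $[D]\in\mathfrak m\mathcal M$. So there is a $D'$ with all $c_l\in\mathfrak m$ such that $(D-D')e^{\tilde\beta}=0$ identically.

The $\gamma_j$ and $(\sum_i a_i)^2$ are linear in $\eta$, and $\mu$ is the last coordinate of $\eta$ divided by $(\sum_i a_i)^2$. Multiply $D-D'$ by a high power of $(\sum_i a_i)^2/(\sum_i a_i^\circ)^2$. The resulting operator $D''$ is polynomial in $\eta$ and equals $D^\circ$ at $\theta^\circ$. It annihilates $e^{\beta_\theta-\beta_{\theta^\circ}}$ whenever $\sum_i a_i\ne0$, and hence for all $\theta$ by continuity.

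For test functions $\phi(y)$ and $\phi_1(w)$, the real and imaginary parts of
$$e^{-\beta_{\theta^\circ}(y)}\,\bigl((D'')^{\mathsf T}\phi\bigr)(y)\,\phi_1(w)$$
are thus null symbols, where $\mathsf T$ denotes the formal transpose. Since $\psi$ annihilates their traces, (∗) follows.

*Step 2: the form of $\psi_0$.* Let $f_1,\dots,f_r$ be the Taylor coefficients of $e^{\tilde\beta}$ of order less than $K$ at the points of $\mathcal Z\times\{\mu^\circ\}$. Each lies in one of the $\mathcal W$-modules
$$\mathcal N_{a'}:=\mathbb C[y]e^{Q_{a'}} .$$
These modules are simple, because $\partial_i-\partial_iQ_{a'}$ differentiates the polynomial factor.

By (∗), any $D\in\mathcal W$ that annihilates all $f_l$ annihilates $\psi_0$. So $\mathcal W\psi_0$ is a quotient of $\{(Df_1,\dots,Df_r):D\in\mathcal W\}$, which is a submodule of a finite direct sum of modules $\mathcal N_{a'}$. By semisimplicity, $\mathcal W\psi_0$ is a sum of copies of the $\mathcal N_{a'}$.

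In a copy of $\mathcal N_{a'}$ consisting of distributions, the element $f$ corresponding to $e^{Q_{a'}}$ satisfies $\nabla(e^{-Q_{a'}}f)=0$. So the copy is $\mathcal N_{a'}$ itself. Hence there are polynomials $V$ and $V_{a'}$ with
$$\psi_0=V+\sum_{a'\in\mathcal Z'}V_{a'}e^{Q_{a'}} .$$

*Step 3: the sum vanishes.* Put
$$E_j:=\prod_{a'\in\mathcal Z'}(e(a')\cdot\nabla)^j .$$
By Lemma 1(iii), $E_j$ annihilates $\pi(\psi_0-V)$ for large $j$. By (5) and Lemma 2, $\psi_0=V$.

*Step 4: $V$ is constant.* By Lemma 1(ii), near $(a^\circ,\mu^\circ)$ the coefficients of $\tilde\beta$ are holomorphic functions of $(\gamma,\mu)$. Let $\hat\beta\in\mathcal A[y]$ be the Taylor polynomial of $\tilde\beta$ of order $K$ in these variables. Then $(\partial_i-\partial_i\hat\beta)e^{\tilde\beta}$ vanishes to order $K$ at $(a^\circ,\mu^\circ)$, and by evenness also at $(-a^\circ,\mu^\circ)$.

At a point $(a',\mu^\circ)$ with $a'\in\mathcal Z'$, its Taylor coefficients lie in $\mathcal N_{a'}$. Those of order less than $K$ are annihilated by the operator $\pi^{-1}E_j\pi\in\mathcal W$ when $j$ is large. So (∗) applies to
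$$D:=\pi^{-1}E_j\pi\,(\partial_i-\partial_i\hat\beta),$$
and gives $E_j(\pi\,\partial_iV)=0$. By Lemma 2, $\partial_iV=0$ for every $i$. ∎

## 6 The transducer

Time will be divided into epochs. In each epoch the transducer is tuned to a reference parameter $\theta^\circ$ estimated from earlier data, but it is valid for every $\theta$. This section describes one epoch. Its trials are renumbered $1,\dots,N$, its initial state is $x_0$, and
$$S_n:=s(v_1)+\dots+s(v_n).$$

**Proposition 3** *Let $\Theta$ be a compact set of stable parameters, and let $\varepsilon\in(0,1/2)$. For all sufficiently large $N$, all $\theta^\circ\in\Theta$ and all $x_0$ with $|x_0|\le\log N$, there is a randomised transducer for $N$ trials, measurable in $x_0$, with two properties.*

*(a) Under every $\theta$, its outputs are independent and uniform.*

*(b) Under $\theta^\circ$, $\mathbb E\operatorname{dist}_n(r)\le13\varepsilon$ for $\lceil\varepsilon N\rceil<n\le N$. Here $r=\infty$ if $|a_q^\circ|\ge\varepsilon$, and $r=1/\varepsilon$ otherwise.*

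We now give the construction. The constants $R,L,A,\varepsilon'$ are chosen in Appendix A. From here on, $a$, $\xi=a\cdot v-b$, $P(z\mid x)$ and $\pi$ refer to $\theta^\circ$.

During the first $n_0:=\lceil\varepsilon N\rceil$ trials we output $p_n:=\omega_n$. At each later trial we select a cell $i_n$ among $m:=\lceil1/\varepsilon\rceil$ equal cells of $[0,1]$, and $p_n$ is uniform in that cell. The objects with index $n$ below depend on the cells selected so far.

### An ideal predictor

Let $\tau_1,\dots,\tau_m$ be the piecewise linear partition of unity on $[0,1]$ with nodes at the cell midpoints, constant on the two outer half-cells. Each $\tau_i$ has integral $1/m$.

Let $\zeta$ equal $1$ on $[-A,A]$, equal $0$ outside $[-A-1,A+1]$, and be linear in between. Let $U$ be the distribution function with density proportional to $\zeta\varphi$. Put
$$h_i(\xi):=m\,\tau_i(U(\xi))-1 .$$
Then $-1\le h_i\le m-1$, $\sum_ih_i=0$ and $\int\zeta h_i\varphi=0$.

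In each dimension fix a smooth $[0,1]$-valued function $\chi$ that equals $1$ on the ball of radius $R$ and $0$ outside the ball of radius $R+1$. Starting from $f_{n_0}:=\pi$, define
$$\begin{aligned}
\Delta_{n,i}(v)&:=f_{n-1}(x)P(z\mid x)\,\chi(x)\zeta(\xi)h_i(\xi),\\
f_n(y)&:=\int\bigl(f_{n-1}(x)P(z\mid x)+\Delta_{n,i_n}(v)\bigr)\,dw .
\end{aligned}\tag{6}$$
Each $f_n$ is a probability density, $\int\Delta_{n,i}=0$, and $\sum_i\Delta_{n,i}=0$.

To interpret (6), consider the predictor that selects cell $i$ with probability $(1+\chi\zeta h_i)/m$. Under the stationary law for $\theta^\circ$, $f_n$ is the density of the state given that predictor's selections. That predictor is accurate, but its validity is guaranteed only at $\theta^\circ$.

### Making it exact

Under $\theta^\circ$, the pair $(S_n,x_n)$ has a density $B_n$, and $S_n$ is approximately $N(n\bar s,n\Omega)$ for some $\bar s$ and $\Omega$ (Lemma 3 below). Let $H_n$ be this Gaussian density, and put
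$$G_n(s):=(1-\varepsilon)\,\chi\bigl((s-n\bar s)/\sqrt n\bigr)H_n(s).$$

Choose null symbols $g_{n,i}$ such that
$$\sum_ig_{n,i}=0,\qquad\|g_{n,i}^\circ-\Delta_{n,i}\|\le\varepsilon' ,\tag{7}$$
and define
$$\nu_{n,i}(s,v):=e^{\beta_{\theta^\circ}(y)}\,g_{n,i}\bigl(\eta(\theta^\circ)-\nabla_s,\,v\bigr)G_n(s)+T_{n,i}(s,y,w)-T_{n,i}\Bigl(s,y,w+\frac{L}{a_qz}\Bigr).\tag{8}$$

The last two terms serve to exclude remote values of $z$ from the prediction region. They are omitted if $|a_q|<\varepsilon$. Otherwise
$$T_{n,i}(s,v):=G_n(s-s(v))\,f_{n-1}(x)P(z\mid x)\,\chi(x)(1-\zeta(\xi))h_i(\xi),$$
which vanishes near $z=0$ when $A$ is large. These two terms cancel on integration over $w$, so they do not contribute to
$$\bar\nu_n(s,y):=\int\nu_{n,i_n}(s,y,w)\,dw .$$

The operator
$$\mathcal KF(s,y):=\int F(s-s(v),x)\,P(z\mid x)\,dw$$
advances a density of $(S_n,x_n)$ by one trial. Put
$$F_n:=B_n+\sum_{j=0}^{n-n_0-1}\mathcal K^j\bar\nu_{n-j}.\tag{9}$$
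At trial $n$ we give cell $i$ the probability
$$\frac1m\left(1+\frac{\nu_{n,i}(S_n,v_n)}{F_{n-1}(S_{n-1},x_{n-1})\,P(z_n\mid x_{n-1})}\right),\tag{10}$$
where the fraction is read as $0$ if its numerator is $0$. We spread this probability uniformly over the cell, and output the $\omega_n$-quantile of the resulting distribution.

The numbers (10) sum to one. The main task in Appendix A is to show that they are positive.

## A Appendix: Proof of Theorem 1

The function $F_n$ will turn out to be the density of $(S_n,x_n)$ given the selected cells. By (9), it contains a correction from every earlier trial of the epoch. The idea of the proof is that these corrections do not build up: condition (3), which makes them unbiased, also makes the process forget them. So $F_n$ stays close to a mixture of $H_n\pi$ and $H_nf_n$, and the first component leaves room for the error in (7).

### Three estimates

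All estimates are uniform in $\theta^\circ\in\Theta$. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line, but they never depend on $N$ or on a trial number.

By Lemma 1(ii), there is a holomorphic map $u\mapsto\theta(u)$ near $0\in\mathbb C^d$ with $\theta(0)=\theta^\circ$ and $\eta(\theta(u))=\eta(\theta^\circ)+u$. Put
$$\lambda(u):=\kappa(\theta^\circ)-\kappa(\theta(u)),\qquad\tilde\beta_u:=\beta_{\theta(u)}-\beta_{\theta^\circ},\qquad \bar s:=\nabla\lambda(0),\qquad\Omega:=\nabla^2\lambda(0).$$
For $j\ge q$, let $P^j_\theta(x,y)$ be the $j$-step transition density of the state. For small real $u$, (1) gives
$$P^j_{\theta^\circ}(x,y)\,\mathbb E\bigl(e^{u\cdot S_j}\mid x_0=x,\,x_j=y\bigr)=e^{j\lambda(u)+\tilde\beta_u(x)-\tilde\beta_u(y)}\,P^j_{\theta(u)}(x,y).\tag{11}$$

The density $P_\theta^j(x,\cdot)$ is Gaussian with mean $\mu\mathbf 1+\Psi^j(x-\mu\mathbf 1)$ and covariance $\Sigma-\Psi^j\Sigma(\Psi^j)^{\mathsf T}$. Here $\Psi$ is the companion matrix and $\Sigma$ is the stationary covariance. For complex $\theta$ near $\theta^\circ$ we still have $\|\Psi^j\|\le C\rho^j$, and the covariance stays close to a positive definite matrix, uniformly in $j\geq q$.

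Therefore (11) extends analytically to a complex ball $|u|\le r_0$ that does not depend on $j$. On this ball, for $y$ in a compact set and $\rho^j|x|$ bounded,
$$P^j_{\theta(u)}(x,y)=\pi_{\theta(u)}(y)+O\bigl(\rho^j(1+|x|)\bigr),\tag{12}$$
where $\pi_{\theta(u)}$ is the analytic continuation of the stationary density.

**Lemma 3** *The matrix $\Omega$ is positive definite. For large $N$, $n_0\le n\le N$ and $|x_0|\le\log N$, the pair $(S_n,x_n)$ has a density $B_n$, and*
$$B_n(s,y)=H_n(s)\pi(y)+o(N^{-d/2}),$$
*uniformly in $n$, $x_0$, $s$, and $y$ in any compact set.*

**Proof** Let $\phi_n(t)$ be the characteristic function of $S_n$ given $x_0$ and $x_n=y$. We first show that
$$|\phi_n(t)|\le(1+c_y|t|^2)^{-cn},\tag{13}$$
where $c_y>0$ is bounded below on compact sets.

Under this conditioning, $Z:=(z_1,\dots,z_{n-q})$ is Gaussian with precision matrix $(\gamma_{|i-j|})$, where $\gamma_l:=0$ for $l>q$. By stability, the eigenvalues of this matrix lie in $[c,C]$. The mean of $Z$ has norm $O(\sqrt n+|y|)$.

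Write $t=(t',t'')$, where $t''$ is the last coordinate. In the centred vector $Z$, the function $t\cdot S_n$ has a banded Toeplitz quadratic part with entries given by $t'$. Its linear coefficient is $t''\mathbf 1$ plus a vector of norm $O(|t'|(\sqrt n+|y|))$. After standardisation and rotation,
$$t\cdot S_n=\text{const}+\sum_k(\lambda_kW_k^2+l_kW_k),$$
with independent standard Gaussian $W_k$. Hence
$$|\phi_n(t)|=\prod_k(1+4\lambda_k^2)^{-1/4}\exp\Bigl(-\frac{l_k^2}{2(1+4\lambda_k^2)}\Bigr).$$

Here $\max_k|\lambda_k|\le C|t'|$ and $\sum_k\lambda_k^2\ge cn|t'|^2$. So the product of the first factors is at most $(1+c|t'|^2)^{-cn}$. This proves (13) when $|t''|\le C(1+|y|)|t'|$.

In the opposite case, with $C$ large, $\sum_k l_k^2\ge cn|t''|^2$. The product of the second factors is then at most $\bigl(1+|t''|^2/(1+|t'|^2)\bigr)^{-cn}$. Multiplying the two bounds gives (13).

By (11) and (12),
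$$P^n_{\theta^\circ}(x_0,y)\,\phi_n(t/\sqrt n)\,e^{-i\sqrt n\,t\cdot\bar s}\to\pi(y)e^{-t\cdot\Omega t/2}$$
locally uniformly in $t$. The bound (13) shows that $\Omega$ is positive definite and provides an integrable majorant. Fourier inversion completes the proof. ∎

The operator $\mathcal K$ also acts on functions of the state alone. In terms of the stationary process,
$$\mathcal K^jF(s,y)=\pi(y)\,\mathbb E\bigl(F(s-S_j,x_0)/\pi(x_0)\mid x_j=y\bigr).\tag{14}$$
Put $\bar g_n(y):=\int g^\circ_{n,i_n}(y,w)\,dw$.

**Lemma 4** *Suppose all $g_{n,i}$ belong to a fixed finite set of null symbols. Then, with sums as in (9),*
$$\sum_j\mathcal K^j\bar\nu_{n-j}(s,y)=G_n(s)\sum_j\mathcal K^j\bar g_{n-j}(y)+o(N^{-d/2}),$$
*and the sum on the right is bounded. Both statements are uniform in $n$, $s$, the selected cells, and $y$ in any compact set.*

**Proof** The derivatives of $G_n$ of order $k$ are $O(N^{-(d+k)/2})$, and $G_n-G_{n-1}=O(N^{-(d+1)/2})$. For fixed $j$, $\mathbb E(|S_j|\mid x_j=y)$ is bounded on compact sets. So (14) shows that, for each fixed $j$, the $j$th terms on the two sides differ by $o(N^{-d/2})$. It remains to bound the terms with large $j$.

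Put
$$\bar g(u,y):=e^{\beta_{\theta^\circ}(y)}\int g_{n-j,i_{n-j}}\bigl(\eta(\theta^\circ)+u,(y,w)\bigr)\,dw .$$
This is a polynomial in $u$ with compactly supported coefficients. By (3) and analytic continuation,
$$\int\bar g(u,x)e^{\tilde\beta_u(x)}dx=0,\qquad|u|\le r_0 .\tag{15}$$
For $j\ge q$, the Fourier transform of $\mathcal K^j\bar\nu_{n-j}(\cdot,y)$ at $t$ equals $\widehat G_{n-j}(t)$ times
$$\int\bar g(it,x)\,P^j_{\theta^\circ}(x,y)\,\mathbb E\bigl(e^{it\cdot S_j}\mid x_0=x,\,x_j=y\bigr)\,dx .\tag{16}$$

For $|t|\le r_0$, substitute (11) and (12) into (16). The main term vanishes by (15), leaving $O(\rho^j|e^{\lambda(it)}|^j)$. Since $\lambda(0)=0$, this is $O(\rho^j)$ with a new $\rho<1$ after $r_0$ is decreased. The case $t=0$ gives $\mathcal K^j\bar g_{n-j}(y)=O(\rho^j)$.

For $|t|>r_0$, the expression (16) is bounded by a fixed polynomial in $|t|$. The function $G_n$ is a smooth compactly supported function rescaled by $\sqrt n$. So $\int|\widehat G_n|=O(N^{-d/2})$, and the integral of $|\widehat G_n|$ against any polynomial over $|t|>r_0$ decays faster than every power of $N$. By Fourier inversion,
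$$|\mathcal K^j\bar\nu_{n-j}(s,y)|\le CN^{-d/2}(\rho^j+N^{-2}).$$
The terms with $j_0<j\le N$ therefore contribute $O(N^{-d/2}(\rho^{j_0}+N^{-1}))$ to either side. Let $N\to\infty$ and then $j_0\to\infty$. ∎

The last estimate explains the weight $1+|y|$ in our norm.

**Lemma 5** *There is a constant $C_0$, depending only on $\Theta$, with the following property. If $|r_j(y)|\le\pi(y)/(1+|y|)$ and $\int r_j=0$ for all $j\ge0$, then $\sum_j|\mathcal K^jr_j(y)|\le C_0\pi(y)$ for all $y$.*

**Proof** By reversibility, the stationary law of $x_0$ given $x_j=y$ is Gaussian with mean $\mu\mathbf 1+m_j$. Here $m_j$ is obtained from $y-\mu\mathbf1$ by $j$ applications of a stable matrix, so $|m_{j+k}|\le C\rho^k|m_j|$.

This law has bounded covariance, and its total variation distance from $\pi$ is at most $C(|m_j|+\rho^j)$. By (14),
$$|\mathcal K^jr_j(y)|/\pi(y)\le C\min\{(1+|m_j|)^{-1},\ |m_j|+\rho^j\}.$$
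Let $j_0$ be the first index with $|m_j|\le1$. For $j\ge j_0$ we have $|m_j|\le C\rho^{j-j_0}$. For $j<j_0$ we have $|m_j|^{-1}\le C\rho^{j_0-1-j}$. Summing these geometric bounds proves the lemma. ∎

### Proof of Proposition 3

*Choice of constants.* Choose $R$ so that $N(0,\Omega)$ and $\pi$ each give mass at least $1-\varepsilon$ to the ball of radius $R$. Put $\varepsilon':=\varepsilon/(2C_0+8)$.

Iterate (6) over $q$ trials, treating the trials up to $n_0$ as having $\Delta=0$. This represents $f_n(y)$ as an average over $x$ of $P^q_{\theta^\circ}(x,y)$ times $q$ factors, each equal to $1$ or of the form $1+\chi\zeta h_i$. These functions are bounded and Lipschitz in $y$, uniformly in $x$ and in $A\ge1$. So all $f_n$ are uniformly Lipschitz and are bounded by a constant $C_1$ that does not depend on $A$.

Choose $L>0$ so that
$$4mC_1e^{-a_0L/2}\le\varepsilon'\min_{|x|\le R+2}\pi(x).\tag{17}$$

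Consider the last term of (8). Put $w':=w+L/(a_qz)$, and let $v',x',\xi'$ correspond to $(y,w')$. That term is non-zero only if $|x'|\le R+1$ and $|\xi'|\ge A$. Take $A$ so large that these inequalities imply $\xi'/z\ge a_0/2$ and $L/|z|\le\varepsilon$. They then also imply $|x|\le R+2$. Since $\xi'=\xi+L/z$,
$$\frac{P(z\mid x')}{P(z\mid x)}=\exp\Bigl(-\frac{L\xi'}{z}+\frac{L^2}{2z^2}\Bigr)\le2e^{-a_0L/2},\qquad|s(v')-s(v)|\le L/\varepsilon .\tag{18}$$
Increase $A$ further so that $\sup|U-\Phi|\le\varepsilon$, and so that $|\xi|\le A$ whenever $|x|\le R$ and $|z|\le1/\varepsilon$.

The functions $\Delta_{n,i}$ are now uniformly bounded and Lipschitz, have integral zero, and have a common compact support. By the Arzelà–Ascoli theorem they lie in a fixed compact set of such functions. For a given null symbol $g$, the number $\|g^\circ-\Delta\|$ is continuous in $(\theta^\circ,\Delta)$.

By Proposition 2 and compactness, a fixed finite set of null symbols therefore approximates every $\Delta_{n,i}$ to within $\varepsilon'/2$, for every $\theta^\circ\in\Theta$. Subtracting from the $m$ approximants their average gives (7), again with symbols from a fixed finite set. These choices do not depend on $x_0$. Only now do we take $N$ large.

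*Positivity.* Write $s':=s-s(v)$. There is a compact set $\mathcal C$, containing the ball of radius $R+2$, such that for large $N$ the function $\nu_{n,i}(s,v)$ vanishes unless
$$|s'-n\bar s|\le(R+2)\sqrt n,\qquad x\in\mathcal C .\tag{19}$$
On the set (19), $H_n(s')\pi(x)\ge cN^{-d/2}$. We estimate errors on this set in units of $H_n(s')\pi(x)$.

Let $\bar\Delta_n:=\int\Delta_{n,i_n}dw$. By (6), $f_n-\pi=\sum_j\mathcal K^j\bar\Delta_{n-j}$. By (7) and Lemma 5, $\sum_j\mathcal K^j\bar g_{n-j}$ differs from this by at most $C_0\varepsilon'\pi$. Lemmas 3 and 4 then show that
$$F_{n-1}(s',x)=(H_n-G_n)(s')\,\pi(x)+G_n(s')f_{n-1}(x)$$
with an error of at most $(C_0+1)\varepsilon'$ units.

Next divide (8) by $P(z\mid x)$.

- The first term is supported on a fixed compact set of $v$. There it equals $G_n(s')g_{n,i}^\circ(v)/P(z\mid x)+o(N^{-d/2})$. By (7), it is within $2\varepsilon'$ units of $G_n(s')f_{n-1}(x)\chi(x)\zeta(\xi)h_i(\xi)$.
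- The second term, if present, is exactly $G_n(s')f_{n-1}(x)\chi(x)(1-\zeta(\xi))h_i(\xi)$.
- The third term is at most $\varepsilon'$ units in absolute value. This follows from (17), (18) and the bound $G_n(s-s(v'))\le2H_n(s')$, valid for large $N$.

Let $\zeta_1:=1$ if $|a_q|\ge\varepsilon$, and $\zeta_1:=\zeta$ otherwise. On the set (19), for all $z$,
$$F_{n-1}(s',x)+\frac{\nu_{n,i}(s,v)}{P(z\mid x)}=(H_n-G_n)(s')\,\pi(x)+G_n(s')f_{n-1}(x)\bigl(1+\chi(x)\zeta_1(\xi)h_i(\xi)\bigr)\tag{20}$$
with an error of at most $(C_0+4)\varepsilon'=\varepsilon/2$ units.

The first term on the right is at least $\varepsilon$ units, and the second is non-negative. So the left-hand side is positive for every $i$. Averaging over $i$ shows that $F_{n-1}>0$ on (19). Thus (10) is a probability distribution.

*Validity.* By (9), $F_n=\mathcal KF_{n-1}+\bar\nu_n$ almost everywhere. Induction using (10) shows that, under $\theta^\circ$, the joint density of $(S_n,x_n)$ and the cells $i_{n_0+1},\dots,i_n$ is $m^{-(n-n_0)}F_n$.

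Now let $\theta$ be arbitrary, and put $u:=\eta(\theta)-\eta(\theta^\circ)$. By (1), the likelihood ratio of $\theta$ to $\theta^\circ$ after $n$ trials is $\Lambda_n(S_n,x_n)$, where
$$\Lambda_n(s,y)=\text{const}\cdot\exp\bigl(u\cdot s+\beta_\theta(y)-\beta_{\theta^\circ}(y)\bigr).$$
The probability of the given cells under $\theta$ is therefore $m^{-(n-n_0)}\int F_n\Lambda_n$.

Since $P_\theta(\cdot\mid x)$ integrates to one, $\int(\mathcal KF_{n-1})\Lambda_n=\int F_{n-1}\Lambda_{n-1}$. Integration by parts in $s$ gives
$$\int\bar\nu_n\Lambda_n=\text{const}\cdot\int G_n(s)e^{u\cdot s}ds\,\int g_{n,i_n}(\eta(\theta),v)\,e^{\beta_\theta(y)}\,dv=0$$
by (3). Hence $\int F_n\Lambda_n=\int B_{n_0}\Lambda_{n_0}=1$, and the cells are independent and uniform.

The positions of the $p_n$ within their cells, and the first $n_0$ outputs, are independent uniform variables that are independent of all the cells. This proves (a).

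*Efficiency.* Call trial $n$ *good* if $|S_{n-1}-n\bar s|\le R\sqrt n$ and $|x_{n-1}|\le R$. By Lemma 3, this has probability at least $1-3\varepsilon$ under $\theta^\circ$ for large $N$.

On a good trial $H_n-G_n=\varepsilon H_n$, and for $|z|\le r$ we have $1+\chi\zeta_1h_i=m\tau_i(U(\xi))$. By (20), simultaneously for all such $z$, the cells with $\tau_i(U(\xi))=0$ have total probability at most
$$W:=\frac{2\varepsilon H_n(S_{n-1})\,\pi(x_{n-1})}{F_{n-1}(S_{n-1},x_{n-1})}.$$
Put $W:=1$ if the trial is not good. Given the earlier cells, $(S_{n-1},x_{n-1})$ has density $F_{n-1}$. Therefore $\mathbb EW\le2\varepsilon+3\varepsilon$.

The remaining cells lie within $2/m$ of $U(\xi)$. So if $W<\omega_n<1-W$, then
$$\operatorname{dist}_n(r)\le2/m+\varepsilon\le3\varepsilon .$$
The variables $\omega_n$ and $W$ are independent, so $\mathbb E\operatorname{dist}_n(r)\le3\varepsilon+2\mathbb EW\le13\varepsilon$. The supremum defining $\operatorname{dist}_n(r)$ is measurable because $p_n(z)$ is continuous in $z$. ∎

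### Proof of the Theorem

Let $\Theta_k$, $k\ge3$, be compact sets of stable parameters whose interiors increase to the set of all stable parameters. Let $N(k)$ be strictly increasing thresholds for Proposition 3 with $\Theta=\Theta_k$ and $\varepsilon=1/k$.

Split an extra uniform random number $\omega_0$ off $\omega_1$, and put
$$T_j:=q+\lfloor(j+\omega_0)^2\rfloor,\qquad j\ge1 .$$
Epoch $j$ consists of the trials $T_j<n\le T_{j+1}$. Its length is $N_j=2j+O(1)$.

At the start of epoch $j$, let $\theta_j^\circ$ be a rational approximation, to within $1/T_j$, of the Yule–Walker estimate based on all past data. Let $k_j$ be the largest $k$ with $N(k)\le N_j$. Suppose that these are defined, that $\theta_j^\circ\in\Theta_{k_j}$, and that $|x_{T_j}|\le\log N_j$. Then we run the transducer of Proposition 3 during the epoch. Otherwise, and before the first epoch, we output $p_n:=\omega_n$.

Conditionally on everything before an epoch, its outputs are independent and uniform under every $\theta$. This proves (a).

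Now let $\theta$ be stable. The sample mean and sample autocovariances of $T$ examples differ from their limits by $O(T^{-1/2})$ in every $L^p$, $p<\infty$. The parameter is a smooth function of these limits. By the Borel–Cantelli lemma, almost surely
$$|\theta_j^\circ-\theta|=o(j^{-2/3}),\qquad|x_{T_j}|=O(\sqrt{\log j}) .$$
So Proposition 3 is used in all late epochs, with $k_j\to\infty$. If $\alpha_q\ne0$, its case $r=\infty$ eventually applies.

Given the past, the Kullback–Leibler divergence between the laws of epoch $j$ under $\theta$ and under $\theta_j^\circ$ is $O(N_j|\theta_j^\circ-\theta|^2)$, which tends to zero. By Pinsker's inequality, so does their total variation distance. Also,
$$\sup_z\bigl|p_n^{\theta_j^\circ}(z)-p_n^\theta(z)\bigr|=O\bigl(|\theta_j^\circ-\theta|(1+|x_{n-1}|)\bigr).$$

Fix $r$ as in (b) or (c). These bounds and Proposition 3 show that the conditional expectation of $\operatorname{dist}_n(r)$ under $\theta$, given the past at the start of its epoch, tends to zero almost surely. The convergence is uniform over the trials of epoch $j$ other than the first $\lceil N_j/k_j\rceil$.

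The fractional part of $\sqrt{n-q}-\omega_0$ is uniform. So the probability that trial $n$ is one of these excepted trials tends to zero. Dominated convergence gives $\mathbb E\operatorname{dist}_n(r)\to0$.

Finally, let $Y_j\in[0,1]$ be the average of $\operatorname{dist}_n(r)$ over epoch $j$. Its conditional expectation tends to zero almost surely. By the strong law for bounded martingale differences, $J^{-1}\sum_{j\le J}Y_j\to0$ almost surely. Since $N_j=O(j)$ and $T_J\sim J^2$, the averages over trials also tend to zero. ∎

## B Appendix: Similar tests and prediction for time series

### Exact prediction by conditioning

For a known distribution, the successive conditional distribution functions give independent uniform variables (Rosenblatt, 1952). For Gaussian regression with a fixed design, recursive residuals achieve this despite the unknown parameters (Brown et al., 1975). Vovk (2004) obtained it in every OCM, and his is the closest earlier result to Theorem 1.

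The general principle is conditioning on a sufficient statistic. It was used for prediction by Faulkenberry (1973). Hoff (2021) finds the Bayes-optimal exact regions when that statistic is boundedly complete. Proposition 1 shows the cost of this principle for autoregressions.

### Incomplete statistics

Wijsman (1958) observed that a polynomial relation between the natural parameters of an exponential family gives a differential operator, and that this operator produces similar tests not obtained by conditioning. Linnik (1968) developed the idea by algebraic and complex-analytic methods. The first term of (8) is a construction of this kind. The use of (11) to obtain limit theorems follows the spectral method of Nagaev (1957).

What we add is Proposition 2, which shows that these corrections are dense, and the way they are combined in §6 and Lemma 4. The latter allows a correction at every trial without destroying the independence of the outputs.

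### Approximate prediction for time series

Parametric methods reduce the coverage error of plug-in intervals to a smaller order in the sample size (Barndorff-Nielsen and Cox, 1996; Kabaila and Syuhada, 2009). Conformal methods for dependent data bound the coverage error, or prove that it vanishes, under mixing or related conditions (Chernozhukov et al., 2018; Barber and Pananjady, 2026; Dai et al., 2026; Zhai et al., 2026). Adaptive conformal inference controls the long-run frequency of errors (Gibbs and Candès, 2021). The conformal methods apply far beyond the Gaussian model, but these results do not give exactly independent errors with exactly the nominal probability. We know of no earlier procedure for autoregressions that has this property and is asymptotically efficient.

Our transducer is not a practical algorithm, since the Hahn–Banach argument gives no bound on the epoch lengths it needs. We leave open the best rate in Theorem 1, whether part (c) holds when $\alpha_q=0$, and whether the theorem extends to vector autoregressions or moving-average terms.
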